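# Almost Everywhere Second-Order Differentiability of the Hypervolume of the Perturbation Map in Smooth Multiobjective Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** The volume dominated by the Pareto front is studied as a function of the parameter, for a fixed compact semialgebraic decision set in $R^p$ and a semialgebraic ordering cone. Suppose that the objectives are uniformly $C^k$ in the decision and uniformly $C^l$ in the parameter, with $p/k+1/l<1/2$. Then this volume is a difference of convex functions along every smooth curve of parameters, and its distributional Hessian is a measure. No convexity, uniqueness or nondegeneracy is assumed. For $C^\infty$ dependence on the parameter the condition reads $k>2p$, and the exponent $2p$ is sharp: for every $k<2p$ there is a problem, affine in one parameter, whose volume is twice differentiable at no point of an interval. For analytic objectives the volume is locally semiconvex, which can fail for $C^\infty$ objectives.

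## 1. Introduction

Our subject is the parametrized problem

$$\text{(PVOP)}\quad\begin{cases}\min & f(u,x)=(f_1(u,x),\dots,f_m(u,x)),\\ \text{s.t.} & u\in X(x)\subseteq R^p,\end{cases}\tag{1.1}$$

with parameter $x\in R^n$ and $m\ge2$ objectives. The space $R^m$ is ordered by a closed convex pointed cone $C$ with interior points. The feasible set map, its profile map and the perturbation map are

$$G(x)=f(X(x),x),\qquad G_+(x)=G(x)+C,\qquad W(x)=\operatorname{Min}_CG(x).\tag{1.2}$$

When $G(x)$ is compact, $G_+(x)=W(x)+C$, so $W$ and $G_+$ determine each other. Given a reference point $r\in R^m$, the *hypervolume* of the perturbation map is

$$H(x)=\operatorname{vol}\big((W(x)+C)\cap(r-C)\big).\tag{1.3}$$

It is a standard numerical measure of a whole Pareto front [1].

Tanino [2] and Shi [3] computed contingent derivatives of $W$. Wang and Li [4] passed to the second order and proved the formula $D^{(2)}W=\operatorname{Min}_CD^{(2)}G$. Their hypotheses include a second-order differentiability property of $G$ and the requirement that $W$ be single-valued near the given parameter. Further first- and second-order formulas are due to Luc, Soleimani-damaneh and Zamani [5], Tung [6], and Bao and Cao [7], among others. These works describe $W$ near one point of its graph, under regularity conditions imposed at that point.

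Scalar optimization has a theorem of another kind. If $X$ is fixed and the functions $f(u,\cdot)$ are bounded in $C^2$, the optimal value is semiconcave. By Alexandrov's theorem, it is twice differentiable at almost every parameter, with nothing to verify at the solutions. For $C=R^m_+$ and single-valued $W$, this applies to each coordinate of $W$. We ask what remains true when $W(x)$ is a whole front, which may break apart and acquire infinitely many corners.

The closest result known to us concerns finite sets of points. Their hypervolume is twice differentiable almost everywhere, and Deutz, Emmerich and Wang [8] computed its Hessian. We know of no such theorem for nonconvex smooth problems with a continuum of decisions. For a fixed compact semialgebraic $X$ and a semialgebraic $C$, we prove the following.

* If $f$ is uniformly $C^k$ in $u$ and uniformly $C^l$ in $x$, with $p/k+1/l<1/2$, then $H$ is a difference of convex functions along every $C^l$ curve, and its Hessian is a measure (Theorem 4.1). Thus $k>2p$ suffices when the dependence on $x$ is $C^\infty$, whatever the number of objectives.
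* Under the same condition, for $C=R^m_+$ and $n=1$, the indicator function of $G_+(x)$ has a second-order expansion in the sense of distributions at almost every $x$ (Corollary 4.3).
* For $C=R^m_+$ and every $k<2p$, the function $H$ can be nowhere twice differentiable on an interval, even when $f$ is affine in $x$ (Theorem 4.4).
* If $f$ is analytic, $H$ is locally semiconvex (Theorem 4.5). This can fail for $C^\infty$ objectives (Example 4.6).

So several objectives require smoothness in the decision variable, while a single objective requires none. The reason for the exponent $2p$ is that, at resolution $\varepsilon$, the front is made of about $N=\varepsilon^{-p/k}$ algebraic pieces. Each encounter of two pieces can change $H'$ by about $\varepsilon$, and $\varepsilon N^2$ is summable over dyadic scales exactly when $k>2p$.

Several tools are borrowed. The approximation of smooth maps by polynomials at all scales is Yomdin's method [9]. The bounds for lower envelopes come from computational geometry [10, 11]. The decomposition into plane waves is classical [12], and the examples use the idea of Whitney's construction [13].

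Section 2 fixes the notation and quotes the bounds for envelopes. Section 3 proves second-order estimates for lower envelopes. Section 4 applies them to (PVOP) and gives the examples.

## 2. Preliminaries

Except in Corollary 4.2, $X(x)=X$ is a fixed nonempty compact semialgebraic subset of $[0,1]^p$. The cone $C$ is always semialgebraic.

**Definition 2.1.** Let $k>0$ be real and let $l$ be a positive integer. A map $f:[0,1]^p\times R^n\to R^m$ is of *type* $(k,l)$ if, on each compact set of parameters, the maps $f(\cdot,x)$ are bounded in the Hölder space $C^k$ and the maps $f(u,\cdot)$ are bounded in $C^l$.

**Definition 2.2.** A function is *d.c.* if it is a difference of convex functions. It is *semiconvex* if it becomes convex after adding a multiple of $|x|^2$. It is *twice differentiable* at $x_0$ if it differs from a quadratic polynomial by $o(|x-x_0|^2)$.

A continuous function on an interval whose second distributional derivative is a finite measure is d.c., and hence twice differentiable almost everywhere.

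We write $A\lesssim B$ if $A\le cB$ with $c$ depending only on the fixed data. A semialgebraic set or function has *bounded complexity* if the number and degrees of its defining polynomials are $\lesssim1$. We use the following standard facts [9, 14].

* Bounded complexity is preserved by restriction, differentiation, and minimization over sets of bounded complexity.
* A set of bounded complexity has $\lesssim1$ isolated points. Such a function of one variable has $\lesssim1$ intervals of monotonicity.
* Such a function of two variables is analytic outside a curve of bounded complexity. We fix one and call it the *singular curve* of the function.

The corresponding finiteness statements hold uniformly in a globally subanalytic family.

A member of a finite family of functions is *active* at a point if it attains the minimum of the family there.

**Lemma 2.3** (see [10, 11]). *Let $\eta>0$, and consider $N$ continuous semialgebraic functions of bounded complexity on a planar rectangle.*

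(i) *Every curve of bounded complexity splits into $\lesssim N^{1+\eta}$ arcs and points, on each of which one fixed function is active.*

(ii) *There are $\lesssim N^{2+\eta}$ interior points which lie on the singular curve of no active function and at which the gradients of the active functions do not lie on one affine line.*

Part (i) is the Davenport–Schinzel bound. Part (ii) is Sharir's bound for the vertices of a lower envelope of algebraic surface patches in $R^3$. His general position assumption is no restriction here. Indeed, a point as in (ii) is a strict local maximum of the envelope minus a linear function, whose slope can be chosen off all segments joining the active gradients. Every small perturbation therefore has a vertex nearby.

## 3. Second-Order Estimates for Lower Envelopes

In this section $x\in[0,1]$, $z\in R^d$ with $d\ge1$, and $\Lambda\ge1$ is fixed. Put $L_0=\Lambda+1$ and $P=[-L_0,L_0]\times[0,1]$, with coordinates $(s,x)$ on $P$. The symbol $\nabla^2$ denotes the pointwise Hessian, and $de$ is normalized measure on the unit sphere of $R^d$.

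**Definition 3.1.** A function $\Phi:R^d\times[0,1]\to R$ is *admissible* if it is $\Lambda$-Lipschitz, is independent of $x$ for $|z|\ge\Lambda$, and has the following property. For each $(z,x)$ there is $w\in R^d$ with $|w|\le\Lambda$ such that

$$\Phi(z+hw,x+h)+\Phi(z-hw,x-h)-2\Phi(z,x)\le\Lambda h^2\tag{3.1}$$

whenever $x\pm h\in[0,1]$.

Fix a smooth radial function $B:R^d\to[0,1]$ with $B(0)=1$, supported in $\{|v|\le1/(8\Lambda)\}$. Write $B(v)=\int\widehat B(\xi)\cos\langle\xi,v\rangle\,d\xi$, and put $\kappa(t)=\int\widehat B(\xi)\cos(|\xi|t)\,d\xi$. Polar coordinates give

$$\int\kappa(\langle e,v\rangle)\,de=B(v).\tag{3.2}$$

The function $\kappa$ is smooth and even, $\kappa(0)=1$, and $\kappa,\kappa'$ are bounded. So is $t\kappa'(t)=-\int\operatorname{div}(\xi\widehat B)\cos(|\xi|t)\,d\xi$. Define

$$\Theta(a,b)=\frac{b^2}{a}\Big(1-\kappa\Big(\frac ab\Big)\Big),\qquad \Theta(a,b)=0\ \text{ if }ab=0.\tag{3.3}$$

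These bounds show that $\Theta$ is Lipschitz on $R^2$ and $C^1$ away from the origin. Also $\Theta(\lambda v)=\lambda\Theta(v)$ for every real $\lambda$, so $\Theta$ is linear on each line through the origin. Projecting onto the line $\tau^\perp$, we obtain, for every unit vector $\tau$,

$$|\Theta(v+v')-\Theta(v)-\Theta(v')|\lesssim\min\{|v'|,\ |\langle v,\tau\rangle|+|\langle v',\tau\rangle|\}.\tag{3.4}$$

For symmetric $2\times2$ matrices put

$$\rho(A)=\min_{|\tau|=1}|A\tau|,\qquad\sigma(A,A')=\min_{|\tau|=1}\big(|A\tau|+|A'\tau|\big).$$

Thus $\rho(A)$ is the distance from $A$ to the symmetric matrices of rank at most one. For a Lipschitz globally subanalytic function $\phi$ on $P$ and almost every $x$, put

$$I(\phi,x)=\int\Theta(\partial_s\nabla\phi)\,ds+\sum_s\Theta([\nabla\phi]),\qquad J(\phi,x)=|I(\phi,x)|+\int\rho(\nabla^2\phi)\,ds.\tag{3.5}$$

Here $[\nabla\phi]$ denotes a jump of $s\mapsto\nabla\phi(s,x)$. Since $\rho(\nabla^2\phi)\le|\partial_s\nabla\phi|$,

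$$J(\phi,x)\lesssim\operatorname{Var}\nabla\phi(\cdot,x).\tag{3.6}$$

The first proposition reduces the problem to planar sections.

**Proposition 3.2.** *Let $\Phi$ be admissible and globally subanalytic. Put $V(x)=\int(\Phi(z,x)-\Phi(z,0))\,dz$ and $\Phi^{e,z}(s,x)=\Phi(z+se,x)$. Then, in the sense of distributions on $(0,1)$,*

$$V''\le c+c\int\!\!\int_{z\perp e,\ |z|\le\Lambda}J(\Phi^{e,z},\cdot)\,dz\,de,\tag{3.7}$$

*where $c$ depends only on $d$ and $\Lambda$.*

*Proof.* The gradient of $\Phi$ is bounded and has boundedly many intervals of monotonicity on lines, so it is locally of bounded variation. By stratification, the measure $D^2\Phi$ is the sum of $\nabla^2\Phi\,dz\,dx$ and a jump part on finitely many smooth hypersurfaces. Since $\Phi$ is continuous, the jump part has density $g\,\nu\otimes\nu$, where $\nu=(\nu_z,\nu_x)$ is the unit normal.

For a symmetric matrix $M$ on $R^d\times R$, let $M^e$ be its restriction to the plane spanned by $e$ and the $x$-axis. Put

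$$F(M)=M_{xx}-\int\Theta(M_{ee},M_{ex})\,de.$$

Homogeneous functions of degree one can be applied to measures, and

$$D_{xx}\Phi=F(D^2\Phi)+\int\Theta(D_{ee}\Phi,D_{ex}\Phi)\,de.\tag{3.8}$$

All three terms vanish for $|z|>\Lambda$. By slicing along lines parallel to $e$ [15, Section 3.11], the projection of the last term to the $x$-axis has density $\iint I(\Phi^{e,z},x)\,dz\,de$. It remains to bound $F(D^2\Phi)$ from above.

If $M^e$ has rank at most one, (3.3) gives

$$M_{xx}-\Theta(M_{ee},M_{ex})=M_{xx}\,\kappa(M_{ex}/M_{xx}),$$

where the right side is read as $0$ when $M_{xx}=0$. Both sides are Lipschitz functions of $M^e$. Hence, by (3.2), every $M$ satisfies

$$\big|F(M)-M_{xx}B(M_{zx}/M_{xx})\big|\lesssim\int\rho(M^e)\,de.\tag{3.9}$$

On the jump part this gives $F=g\nu_x^2B(\nu_z/\nu_x)$, which is nonpositive if $g\le0$. The left side of (3.1) equals $g|\langle\nu,(w,1)\rangle||h|+o(h)$ at almost every jump point. So $g>0$ forces $|\nu_x|\le\Lambda|\nu_z|$, and then $F=0$. Thus the jump part of $F(D^2\Phi)$ is nonpositive.

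Now let $M=\nabla^2\Phi(z,x)$ at a smooth point. We claim that

$$M_{xx}B(M_{zx}/M_{xx})\lesssim1+\int\rho(M^e)\,de.\tag{3.10}$$

We may assume that $M_{xx}\ge4\Lambda$ and $|M_{zx}|\le M_{xx}/(8\Lambda)$. Then (3.1) yields $M_{zz}(w,w)\le-M_{xx}/2$. The quadratic form $q(e)=M_{ee}-M_{ex}^2/M_{xx}$ is therefore at most $-M_{xx}/(2\Lambda^2)$ at $e=w/|w|$.

The Lipschitz constant of a quadratic form on the sphere is controlled by its supremum norm. Consequently $|q(e)|\gtrsim M_{xx}$ on a set of directions of measure $\gtrsim1$. On that set,

$$\rho(M^e)=\frac{|\det M^e|}{\|M^e\|}\gtrsim\frac{M_{xx}|q(e)|}{M_{xx}+|q(e)|}\gtrsim M_{xx}.$$

This proves (3.10). Integrating (3.8)–(3.10) in $z$ gives (3.7). □

The bound (3.6) is too weak for smooth problems, whose fronts can have infinite total curvature. We shall instead estimate $J$ along a sequence of approximations.

**Definition 3.3.** A *tree of exponent* $\alpha_0$ consists of finite indexed families $\mathcal F_j$, $j\ge0$, of uniformly Lipschitz functions on $P$, and nested partitions of $[0,1]$ into $S_j$ intervals. These intervals cut $P$ into the *strips* of level $j$. Each member of $\mathcal F_{j+1}$ has a *parent* in $\mathcal F_j$. With $\phi_j=\min\mathcal F_j$, the following conditions are required.

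(i) $|\mathcal F_j|S_j\lesssim2^{\alpha_0j}$, and each member of $\mathcal F_j$ is semialgebraic of bounded complexity on each strip of level $j$.

(ii) There is a function $\phi$ such that, wherever a member of $\mathcal F_j$ is active, its ancestor in $\mathcal F_i$ differs from $\phi$ by $\lesssim2^{-i}$, for $0\le i\le j$. For $i=j$ the ancestor is the member itself.

(iii) All the $\phi_j$ coincide near the sides $s=\pm L_0$.

Until the end of the section, fix such a tree with $0\le\alpha_0<1/2$. Choose $\alpha\in(\alpha_0,1/2)$, and put $\beta=1/2-\alpha$ and $N_i=2^{\alpha i}$. Fix a level $j$ and put $\varepsilon=2^{-j}$.

For Lipschitz semialgebraic functions $\chi,\psi$ on $P$, let $\tau_\psi$ be a unit vector orthogonal to $\nabla\psi$. Define almost everywhere

$$a(\psi)=\begin{cases}|\nabla^2\psi\,\tau_\psi|&\text{if }|\nabla\psi|\ge\varepsilon,\\ \|\nabla^2\psi\|&\text{otherwise},\end{cases}$$

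$$b(\chi,\psi)=\min\{\|\nabla^2\psi\|,|\nabla^2\chi\,\tau_\psi|\}\,1_{\{|\nabla\psi|\ge\varepsilon\}},$$

$$c(\chi,\psi)=\min\{|\nabla^2\psi\,\tau_\chi|,|\nabla^2\chi\,\tau_\psi|\}\,1_{\{|\nabla\chi|,|\nabla\psi|\ge\varepsilon\}}.$$

Testing $\sigma$ with $\tau_\chi$, with $\tau_\psi$, and with minimizers in the definition of $\rho$, we get

$$\begin{aligned}\sigma(\nabla^2\chi,\nabla^2\psi)&\le\rho(\nabla^2\chi)+a(\psi)+b(\chi,\psi),\\ \sigma(\nabla^2\chi,\nabla^2\psi)&\le a(\chi)+a(\psi)+c(\chi,\psi).\end{aligned}\tag{3.11}$$

Write $\{F,g\}=F_sg_x-F_xg_s$. We say that $(\chi,\psi)$ has *multiplicity* $\mu$ if, for all

$$F\in\{s,x,\chi,\chi_s,\chi_x\},\qquad g\in\{\psi,\psi_s,\psi_x\},$$

almost every value of the map $(F,g)$ has at most $\mu$ preimages at which $\{F,g\}\ne0$.

**Lemma 3.4.** *Let $(\chi,\psi)$ have multiplicity $\mu$ and Lipschitz constants $\lesssim1$. Suppose that $|\chi|\lesssim\delta'$ and $|\psi|\lesssim\delta$ on a measurable set $E\subseteq P$, where $\delta,\delta'\ge\varepsilon$. Then*

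$$\int_Eb(\chi,\psi)\lesssim(j+1)\mu\sqrt\delta,\qquad\int_Ec(\chi,\psi)\lesssim(j+1)\mu\sqrt{\delta\delta'}.$$

*If $\chi=\psi$, then also $\int_Ea(\psi)\lesssim(j+1)\mu\delta$.*

*Proof.* The area formula gives $\int h(F,g)|\{F,g\}|\le\mu\int_{R^2}h$ for $h\ge0$. Put $E'=E\cap\{|\nabla\psi|\ge\varepsilon\}$ and $E''=E\cap\{|\nabla\chi|\ge\varepsilon\}$. The integral of $1/\max\{|t|,\varepsilon\}$ over a bounded interval is $\lesssim j+1$. Applying the area formula to each component of the gradients, we obtain

$$\int_E|\{\nabla\chi,\psi\}|\lesssim\mu\delta,\qquad\int_{E'}\frac{\|\nabla^2\psi\|}{|\nabla\psi|}\lesssim(j+1)\mu,\tag{3.12}$$

$$\int_{E'}\frac{|\{\chi,\nabla\psi\}|}{|\nabla\psi|}\lesssim(j+1)\mu\delta',\qquad\int_{E''}\frac{|\{\nabla\chi,\psi\}|}{|\nabla\chi|}\lesssim(j+1)\mu\delta,\tag{3.13}$$

and $\int_{E\setminus E'}\|\nabla^2\psi\|\lesssim\mu\varepsilon$.

Note that $|\nabla^2\chi\,\tau_\psi|=|\{\nabla\chi,\psi\}|/|\nabla\psi|$. Hence $b^2$ is at most the product of the two integrands in (3.12), and $c^2$ is at most the product of the two integrands in (3.13). The Cauchy–Schwarz inequality gives the first two assertions. The third follows from (3.13) and the estimate on $E\setminus E'$. □

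From now on $\psi=\phi_{j+1}-\phi_j$, so that $|\psi|\lesssim2^{-j}$.

**Lemma 3.5.** *One has*

$$\int_P\Big(a(\psi)+\min\{\|\nabla^2\psi\|,\ \sigma(\nabla^2\phi_j,\nabla^2\psi)\}\Big)\lesssim(j+1)^42^{-\beta^2j}.\tag{3.14}$$

*Proof.* At each point choose the first active member of $\mathcal F_j$, and let $\phi^{(i)}$ be its ancestor in $\mathcal F_i$. The choice is locally constant outside finitely many curves. Put $i_0=\lfloor\beta j\rfloor$ and $\chi_i=\phi^{(i)}-\phi^{(i-1)}$. Then $|\chi_i|\lesssim2^{-i}$ and, almost everywhere,

$$\nabla^2\phi_j=\nabla^2\phi^{(i_0)}+\sum_{i_0<i\le j}\nabla^2\chi_i.\tag{3.15}$$

We need three multiplicity bounds. Fix a member of $\mathcal F_i$ with $i\le j$, and consider this member, its ancestors and their differences.

First, any pair of these functions has multiplicity $\lesssim S_i$, by bounded complexity on each strip.

Second, if $\chi$ is one of them, then $(\chi,\psi)$ has multiplicity $\lesssim N_j$. Indeed, on a strip of level $j+1$, the regular part of a level set of $F\in\{s,x,\chi,\chi_s,\chi_x\}$ is a curve of bounded complexity. By Lemma 2.3(i), it splits into $\lesssim(|\mathcal F_j|+|\mathcal F_{j+1}|)^{1+\eta}$ parts, each with a fixed active member of each family. Outside a fixed finite union of curves, an envelope coincides locally with each of its active members. So each part contains $\lesssim1$ regular preimages of almost any given value. Now sum over the strips and take $\eta$ small.

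Third, $(\psi,\psi)$ has multiplicity $\lesssim N_j^2$, by counting all pairs of members and all strips.

Apply Lemma 3.4 on the sets where the relevant ancestor is fixed, and sum over its possible values. For $i_0<i\le j$ and $i_0<i'<i$, this gives the following bounds, up to a factor $\lesssim j+1$:

$$\begin{array}{c|c}\text{integrand}&\text{integral over }P\\ \hline a(\chi_i)&N_i2^{-i}\\ a(\psi)&N_j^22^{-j}\\ b(\phi^{(i_0)},\chi_i),\ \ c(\chi_{i'},\chi_i)&N_i2^{-i/2}\\ c(\chi_i,\psi)&N_iN_j2^{-(i+j)/2}\\ b(\phi^{(i_0)},\psi)&N_{i_0}N_j2^{-j/2}\end{array}$$

Since $N_i2^{-i/2}=2^{-\beta i}$, $i>\beta j$ and $N_{i_0}\le2^{\beta j/2}$, every entry is at most $2^{-\beta^2j}$. If $T$ denotes the sum of all these integrands, then

$$\int_PT\lesssim(j+1)^32^{-\beta^2j}.\tag{3.16}$$

Consider the list of matrices $\nabla^2\phi^{(i_0)}$, $\nabla^2\chi_i$ $(i_0<i\le j)$ and $\nabla^2\psi$. By (3.11), any two of them, equal or not, satisfy

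$$\sigma(A,A')\lesssim\rho(\nabla^2\phi^{(i_0)})+T.$$

Let $A_*$ have the largest norm in the list, and let $\tau$ be a unit eigenvector for its eigenvalue of smaller modulus. For any unit vector $\tau'$, with its sign chosen so that $\langle\tau,\tau'\rangle\ge0$, we have $\|A_*\||\tau-\tau'|\le\sqrt2|A_*\tau'|$. Hence $|A\tau|\le\sqrt2\,\sigma(A,A_*)$ for every $A$ in the list. By (3.15),

$$\sigma(\nabla^2\phi_j,\nabla^2\psi)\lesssim(j+1)\big(\rho(\nabla^2\phi^{(i_0)})+T\big).$$

Finally,

$$\min\{\|\nabla^2\psi\|,\rho(\nabla^2\phi^{(i_0)})\}\le a(\psi)+b(\phi^{(i_0)},\psi)\le T.$$

The integrand in (3.14) is therefore $\lesssim(j+1)T$, and (3.16) completes the proof. □

Let $\Gamma$ be the union of the arcs, inside the open strips of level $j+1$, across which $\nabla\phi_j$ or $\nabla\phi_{j+1}$ jumps. Write $\partial_\Gamma$ for differentiation with respect to arc length.

**Lemma 3.6.** *One has $\int_\Gamma|\partial_\Gamma\psi|\lesssim2^{-j}N_j^2=2^{-2\beta j}$.*

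*Proof.* Subdivide $\Gamma$ into finitely many smooth arcs. We may assume that on each arc the active members of both families are fixed, and that each singular curve either contains the arc or misses it.

First consider arcs contained in the singular curve of an active member. On such an arc, $\psi$ is, up to sign, the difference between that member and a member of the other family. For a fixed pair and strip, this difference has $\lesssim1$ intervals of monotonicity on the singular curve. Its variation over the part where it is $O(2^{-j})$ is $\lesssim2^{-j}$. Summing over pairs and strips gives the required bound.

On the other arcs, two active members of one family have gradients that differ by a nonzero normal vector. Consider a point where $\psi=t$ and $\partial_\Gamma\psi\ne0$. An active member of the other family has a different tangential derivative there. The point is therefore of the kind counted in Lemma 2.3(ii), for the family $(\mathcal F_j+t)\cup\mathcal F_{j+1}$. For each $t$ there are thus $\lesssim N_j^2$ such points in all the strips together. Integration over $|t|\lesssim2^{-j}$ finishes the proof. □

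**Proposition 3.7.** *For a tree of exponent $\alpha_0<1/2$,*

$$\sup_j\int_0^1J(\phi_j,x)\,dx\lesssim1.\tag{3.17}$$

*Proof.* The function $\phi_0$ has bounded complexity, so (3.6) bounds $J(\phi_0,\cdot)$. We estimate the increments of the two terms of $J$.

We have $\rho(A+A')\le\rho(A)+\|A'\|$ and $\rho(A+A')\le\sigma(A,A')$. Therefore

$$\rho(\nabla^2\phi_{j+1})\le\rho(\nabla^2\phi_j)+\min\{\|\nabla^2\psi\|,\sigma(\nabla^2\phi_j,\nabla^2\psi)\}.$$

By Lemma 3.5, the integrals $\int_P\rho(\nabla^2\phi_j)$ are bounded.

Next fix $x$ outside a finite set, and put $v(s)=\nabla\phi_j(s,x)$ and $q(s)=\nabla\psi(s,x)$. Since $q$ vanishes near both endpoints, the total change of $\Theta\circ q$ is zero. Hence

$$\begin{aligned}I(\phi_{j+1},x)-I(\phi_j,x)={}&\int\big(\Theta(v'+q')-\Theta(v')-(\Theta\circ q)'\big)\,ds\\&+\sum_s\big(\Theta([v]+[q])-\Theta([v])-[\Theta\circ q]\big).\end{aligned}\tag{3.18}$$

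For $q\ne0$, the Lipschitz function $y\mapsto\Theta(y)-\langle\nabla\Theta(q),y\rangle$ vanishes on the line spanned by $q$. It follows that $|\Theta(q')-(\Theta\circ q)'|\lesssim a(\psi)$ almost everywhere. Together with (3.4) and the symmetry of the Hessians, this bounds the integrand in (3.18) by a constant times the integrand in (3.14).

At a point of $\Gamma$, both $[v]$ and $[q]$ are normal to $\Gamma$, so $\Theta([v]+[q])-\Theta([v])=\Theta([q])$. Both one-sided values of $q$ have tangential component $\partial_\Gamma\psi$. By (3.4), with $\tau$ tangent to $\Gamma$, the corresponding summand is $O(|\partial_\Gamma\psi|)$.

Integrate in $x$, noting that $|dx|$ is at most arc length on $\Gamma$. Lemmas 3.5 and 3.6 give

$$\int_0^1|I(\phi_{j+1},x)-I(\phi_j,x)|\,dx\lesssim(j+1)^42^{-\beta^2j}+2^{-2\beta j}.$$

The right side is summable, and (3.17) follows. □

## 4. Second-Order Differentiability of the Hypervolume of the Perturbation Map

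We now return to (PVOP), with $X$ and $C$ as in Section 2.

**Theorem 4.1.** *Suppose that $f$ is of type $(k,l)$ and*

$$\frac pk+\frac1l<\frac12.\tag{4.1}$$

*Then the following assertions hold for every reference point $r$.*

(i) *For every $C^l$ curve $\xi:[0,1]\to R^n$, the function $H\circ\xi$ is d.c. In particular, it is twice differentiable almost everywhere.*

(ii) *The second distributional derivatives of $H$ on $R^n$ are Radon measures. In particular, $\nabla H$ is approximately differentiable almost everywhere.*

*Proof.* Replacing $f(u,x)$ by $f(u,\xi(x))$, we first consider $x\in[0,1]$.

*Step 1: representation by a lower envelope.* Choose orthogonal coordinates $(z,t)\in R^d\times R$, with $d=m-1$, whose positive $t$-axis points into the interior of $C$. Then $C$ is the epigraph of a finite, convex, positively homogeneous semialgebraic function $\gamma$. Pointedness gives $\gamma(z)+\gamma(-z)\gtrsim|z|$.

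For $y=(y_z,y_t)$ put $\gamma_y(z)=y_t+\gamma(z-y_z)$, so that $y+C$ is the epigraph of $\gamma_y$. The set $r-C$ lies below the graph of $\Phi_r(z)=r_t-\gamma(r_z-z)$. Thus

$$H(x)=\int(\Phi_r(z)-\Phi(z,x))\,dz,\qquad\Phi(z,x)=\min\Big\{\Phi_r(z),\ \min_{u\in X}\gamma_{f(u,x)}(z)\Big\}.\tag{4.2}$$

The function $\Phi$ is Lipschitz and equals $\Phi_r$ for large $|z|$. If its value at $(z,x)$ is attained at $u$, then (3.1) holds with $w$ equal to the $z$-component of $\partial_xf(u,x)$. If its value is $\Phi_r(z)$, take $w=0$. So $\Phi$ is admissible. This argument uses only bounds for $f$, $\partial_xf$ and $\partial_x^2f$.

*Step 2: approximation.* At level $j$, divide $[0,1]^p$ into closed dyadic cubes $Q$ of side $2^{-\lceil j/k\rceil}$. Divide $[0,1]$ into intervals of length $2^{-\lceil j/l\rceil}$.

Approximate $f(u,\cdot)$ by its Taylor polynomials of degree $l-1$, joined by the cubic B-spline partition of unity of this subdivision. The error is $\lesssim2^{-j}$, and the first two derivatives stay bounded because $l\ge3$. Next apply tensor-product Lagrange interpolation in $u$ on $Q$, of fixed degree at least $k$. This operator has bounded norm on continuous functions.

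We obtain a map $f_Q$ which is $C^2$ in $x$ and is a polynomial of bounded degree in $(u,x)$ over each interval. On $Q\times[0,1]$,

$$|f_Q-f|\lesssim2^{-j},\qquad|\partial_xf_Q|+|\partial_x^2f_Q|\lesssim1.\tag{4.3}$$

Let $\mathcal F_j$ consist of $\Phi_r$ and the functions

$$\Phi_Q(z,x)=\min_{u\in X\cap Q}\gamma_{f_Q(u,x)}(z),\qquad X\cap Q\ne\emptyset.$$

Parents are given by inclusion of cubes, and $\Phi_r$ is its own parent. Put $\Phi_j=\min\mathcal F_j$. By Step 1 and (4.3), the functions $\Phi_j$ are admissible with a common $\Lambda$ and equal $\Phi_r$ for $|z|\ge\Lambda$. They are semialgebraic, and $|\Phi_j-\Phi|\lesssim2^{-j}$.

On every planar section in (3.7), these families form a tree of exponent $\alpha_0=p/k+1/l$, with uniform constants. Conditions (i) and (iii) of Definition 3.3 are immediate. To check (ii), define $\Phi_Q^*$ like $\Phi_Q$, but with $f$ in place of $f_Q$. If $Q$ is active at level $j$ and $Q'\supseteq Q$ is its ancestor at level $i$, then

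$$\Phi\le\Phi_{Q'}^*\le\Phi_Q^*\le\Phi+O(2^{-j}).$$

Hence $|\Phi_{Q'}-\Phi|\lesssim2^{-i}$. The case of $\Phi_r$ is trivial.

*Step 3: passage to the limit.* Define $H_j$ by (4.2), with $\Phi_j$ in place of $\Phi$. Propositions 3.2 and 3.7 give functions $g_j\ge0$ with

$$H_j''\ge-g_j,\qquad\int_0^1g_j\lesssim1.$$

Since $|H_j'|\lesssim1$, the measures $H_j''$ have uniformly bounded total variation on $(0,1)$. Also $H_j\to H$ uniformly. Therefore $H''$ is a finite measure, which proves (i).

The bound is uniform for bounded $r$ and for curves bounded in $C^l$. Applying it to parallel segments and using Fubini's theorem shows that $\partial_v^2H$ is a Radon measure on $R^n$ for every $v\in R^n$. Polarization gives the mixed derivatives. Finally, maps of bounded variation are approximately differentiable almost everywhere [15, Theorem 3.83]. □

**Corollary 4.2.** *Let $X(x)=\{u\in R^p\mid g(u,x)\le0\}$ be defined by finitely many inequalities, and be nonempty and locally bounded in $x$. Suppose that $f$ and $g$ are jointly $C^{2p+3}$ on $R^p\times R^n$, and that the $u$-gradients of the active constraints are linearly independent at every feasible point. Then the conclusions of Theorem 4.1 hold with $l=2p+3$.*

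*Proof.* The conclusions are local, so fix $x_0$. Near each point of $X(x_0)$, the active constraints can be completed to a coordinate system in $u$. By compactness and local boundedness, for $x$ near $x_0$ the set $X(x)$ is a finite union of sets $\Psi_i(U_i,x)$, where the $U_i$ are fixed boxes and the $\Psi_i$ are $C^{2p+3}$. Place the boxes disjointly in $[0,1]^p$, and extend the maps $f(\Psi_i(u,x),x)$ by cutoff functions. Theorem 4.1 applies with $k=l=2p+3$. □

Varying the reference point gives a statement about the whole profile map.

**Corollary 4.3.** *Under the assumptions of Theorem 4.1, let $C=R^m_+$ and $n=1$. For almost every $x_0$ there are distributions $T_1,T_2$ on $R^m$ such that, for every $\zeta\in C_c^\infty(R^m)$,*

$$\int_{G_+(x_0+h)}\zeta=\int_{G_+(x_0)}\zeta+hT_1(\zeta)+h^2T_2(\zeta)+o(h^2).\tag{4.4}$$

*Proof.* It suffices to treat a bounded interval of parameters and functions $\zeta$ supported in a fixed cube $K$. Write $H_r$ for (1.3). By Fubini's theorem,

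$$H^\zeta(x):=\int_{G_+(x)}\zeta=(-1)^m\int_KH_r(x)\,\partial_1\cdots\partial_m\zeta(r)\,dr.$$

The measure $\nu=\int_K|H_r''|\,dr$ is finite by the uniform bound in Step 3, and $|(H^\zeta)''|\le\|\zeta\|_{C^m}\nu$.

At almost every $x_0$, we have $\nu([x_0-|h|,x_0+|h|])=O(|h|)$, and $H^\zeta$ is twice differentiable for all $\zeta$ in a fixed countable $C^m$-dense set. At such a point every $H^\zeta$ is differentiable. The linear functionals

$$\zeta\mapsto h^{-2}\big(H^\zeta(x_0+h)-H^\zeta(x_0)-h(H^\zeta)'(x_0)\big)$$

are uniformly bounded in the $C^m$ norm and converge on a dense set. Hence they converge for every $\zeta$. □

The next theorem shows that the exponent $2p$ cannot be lowered.

**Theorem 4.4.** *Let $p\ge1$, $m\ge2$, $0<k<2p$, $X=[0,1]^p$ and $C=R^m_+$. There are a reference point and a map $f(u,x)=f^0(u)+xf^1(u)$, with $f^0\in C^k$ and $f^1\in C^\infty$, such that $H$ is twice differentiable at no point of $[0,1]$.*

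*Proof.* Appending constant objectives reduces the assertion to $m=2$. Take $r=(2,2)$.

*Step 1: two moving Cantor sets.* Choose an integer $v\ge3$ with $(3v)^k<v^{2p}$, and put $q=v^p$. Define

$$K=\Big\{\sum_{i\ge1}a_iq^{-2i}\ \Big|\ a_i\in\{0,\dots,q-1\}\Big\},\qquad Z(x)=qK\cup(x-K).$$

We construct $f$ such that

$$W(x)=\{(t,-t)\mid t\in Z(x)\},\qquad x\in[0,1].\tag{4.5}$$

Form a rooted tree whose two nodes of depth one carry the sets $qK$ and $x-K$. Every node $\omega$ other than the root has $q$ children, which carry the $q$ self-similar parts of its set $Z_\omega$. Put $y_\omega=(\max Z_\omega,-\min Z_\omega)$, and assign the vector $(2,2)$ to the root.

Choose two disjoint cubes inside $X$ at depth one. To obtain the children of a cube, divide it into $v^p$ equal cubes and shrink each by the factor $3$ about its centre. Choose smooth cutoff functions $0\le\zeta_\omega\le1$, scaled with the cubes and equal to $1$ on the cube of $\omega$. We require siblings to have disjoint supports inside the parent cube. Writing $\omega^-$ for the parent, put

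$$f(u,x)=(2,2)+\sum_\omega\zeta_\omega(u)(y_\omega-y_{\omega^-}).\tag{4.6}$$

Only one term depends on $x$, and it is affine in $x$. The terms of depth $i$ have total $C^k$ norm $\lesssim(v^{-2p}(3v)^k)^i$, so $f$ has the required smoothness.

Every value of $f$ is either a convex combination of some $y_\omega$ and $y_{\omega^-}$, or the limit of $y_\omega$ along a branch. It therefore belongs to $(t,-t)+R^2_+$ for some $t\in Z(x)$. Each such point $(t,-t)$ is attained along a branch. This proves (4.5).

The dominated region is a triangle of area $8$, with one right triangle removed for each gap. Thus

$$H(x)=8-\tfrac12\sum|U|^2,\tag{4.7}$$

where $U$ runs over the components of $(-2,2)\setminus Z(x)$.

*Step 2: self-similarity.* Let $E(x)$ be the sum of the squared lengths of the bounded gaps of $Z(x)$. Since $\max K=1/(q+1)$, the convex hull of $Z(x)$ is

$$\Big[\min\Big\{0,x-\frac1{q+1}\Big\},\ \max\Big\{\frac q{q+1},x\Big\}\Big].\tag{4.8}$$

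Let $\mathcal P$ be the finite-dimensional space of continuous piecewise quadratic functions on $[0,1]$ with breakpoints $1/(q+1)$ and $q/(q+1)$.

We have $qK=\bigcup_{a=0}^{q-1}(a+K)/q$. Hence, for $x=(a+x')/q$ with $x'\in[0,1]$,

$$Z(x)=\big(x-q^{-1}Z(x')\big)\cup\bigcup_{a'\ne a}\frac{a'+K}q.\tag{4.9}$$

The convex hulls of these sets have disjoint interiors and a fixed order. Indeed, $x-K$ lies between $a/q-1/(q+1)=\max\,(a-1+K)/q$ and $(a+1)/q$.

We claim that $E\notin\mathcal P$. Take $a=1$ in (4.9). Then

$$E(x)=q^{-2}E(x')+g_-(x)^2+g_+(x)^2+\text{const},$$

where $g_\pm$ are the lengths of the two gaps adjacent to the first set in (4.9). These lengths are piecewise affine. Since $x-K$ has larger diameter than $(1+K)/q$, at least one of them has slope $\pm1$ at each point other than a breakpoint. If $E\in\mathcal P$, it follows that $E''(x)\ge E''(x')+2$ for all but finitely many $x'$. This is impossible on an interval of $x'$ where $E''$ is largest. Hence $E$ has positive uniform distance from $\mathcal P$.

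Now iterate (4.9). For $x=(a+x')/q^i$, with $a\in\{0,\dots,q^i-1\}$, the set $Z(x)$ consists of an isometric copy of $q^{-i}Z(x')$ and finitely many rigid blocks. The isometry and the blocks move affinely in $x'$, and the convex hulls keep a fixed order and have disjoint interiors. By (4.7) and (4.8),

$$x'\mapsto q^{2i}H\big((a+x')/q^i\big)+\tfrac12E(x')\quad\text{belongs to }\mathcal P.$$

Therefore, on each interval $[aq^{-i},(a+1)q^{-i}]$, the uniform distance from $H$ to the quadratic polynomials is $\gtrsim q^{-2i}$. Every point of $[0,1]$ lies in such an interval for every $i$, so $H$ is twice differentiable at none of them. □

For analytic objectives, the conclusion of Theorem 4.1 can be strengthened.

**Theorem 4.5.** *If $f$ is real analytic on a neighbourhood of $[0,1]^p\times R^n$, then $H$ is locally semiconvex on $R^n$. In particular, it is twice differentiable at almost every point of $R^n$.*

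*Proof.* Consider the unit segments in a fixed ball of parameters. The associated functions $\Phi$ in (4.2) are admissible with a common $\Lambda$, and their planar sections form a globally subanalytic family. So the components of $\nabla\Phi^{e,z}(\cdot,x)$ are uniformly bounded and have uniformly finitely many intervals of monotonicity. By (3.6), $J\lesssim1$. Proposition 3.2 now bounds the second derivative of $H$ from below by the same constant on all these segments. The last assertion is Alexandrov's theorem. □

**Example 4.6** ($f\in C^\infty$, but $H$ is not semiconvex). Let $X=[0,1]$, $C=R^2_+$ and $r=(2,2)$. Put

$$K=\{0\}\cup\{4^{-i}\mid i\ge1\},\qquad Z(x)=K\cup(x+2K).$$

Use construction (4.6), now splitting each infinite set into its largest point and the remaining tail. The two intervals of depth $i$ that carry the tails can be taken of length comparable to $1/i$. Then each derivative of the cutoff functions grows only polynomially in $i$. The coefficients are $O(4^{-i})$, so $f\in C^\infty$, and (4.5) and (4.7) hold.

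For $x\in(0,1)$ outside the compact countable set $K-2K$, only finitely many gaps have one fixed and one moving endpoint. Near such an $x$, the function $H$ is quadratic and $-H''(x)$ is the number of these gaps. This number tends to infinity as $x\downarrow0$, because the points of $K$ and $2K$ alternate. Thus $H$ is not semiconvex near $0$.

**Remark 4.7.** Theorems 4.1 and 4.4 identify $2p$ as the critical exponent when the dependence on the parameter is $C^\infty$. They do not decide the endpoint $k=2p$. If only joint $C^k$ smoothness is assumed, with $k$ an integer, they give a positive answer for $k\ge2p+3$ and a negative one for $k\le2p-1$.

## References

[1] E. Zitzler and L. Thiele, "Multiobjective evolutionary algorithms: a comparative case study and the strength Pareto approach," *IEEE Transactions on Evolutionary Computation*, vol. 3, pp. 257–271, 1999.

[2] T. Tanino, "Sensitivity analysis in multiobjective optimization," *Journal of Optimization Theory and Applications*, vol. 56, pp. 479–499, 1988.

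[3] D. S. Shi, "Contingent derivative of the perturbation map in multiobjective optimization," *Journal of Optimization Theory and Applications*, vol. 70, pp. 385–396, 1991.

[4] Q. L. Wang and S. J. Li, "Second-order contingent derivative of the perturbation map in multiobjective optimization," *Fixed Point Theory and Applications*, vol. 2011, Article ID 857520, 2011.

[5] D. T. Luc, M. Soleimani-damaneh, and M. Zamani, "Semi-differentiability of the marginal mapping in vector optimization," *SIAM Journal on Optimization*, vol. 28, pp. 1255–1281, 2018.

[6] L. T. Tung, "On second-order proto-differentiability of perturbation maps," *Set-Valued and Variational Analysis*, vol. 26, pp. 561–579, 2018.

[7] N. X. D. Bao and T. H. Cao, "Second-order sensitivity of efficient solution maps in parametric vector optimization with set constraints," arXiv:2606.28965, 2026.

[8] A. H. Deutz, M. T. M. Emmerich, and H. Wang, "The hypervolume indicator Hessian matrix: analytical expression, computational time complexity, and sparsity," arXiv:2211.04171, 2022.

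[9] Y. Yomdin and G. Comte, *Tame Geometry with Application in Smooth Analysis*, vol. 1834 of *Lecture Notes in Mathematics*, Springer, Berlin, 2004.

[10] M. Sharir and P. K. Agarwal, *Davenport–Schinzel Sequences and Their Geometric Applications*, Cambridge University Press, Cambridge, 1995.

[11] M. Sharir, "Almost tight upper bounds for lower envelopes in higher dimensions," *Discrete & Computational Geometry*, vol. 12, pp. 327–345, 1994.

[12] F. John, *Plane Waves and Spherical Means Applied to Partial Differential Equations*, Interscience, New York, 1955.

[13] H. Whitney, "A function not constant on a connected set of critical points," *Duke Mathematical Journal*, vol. 1, pp. 514–517, 1935.

[14] L. van den Dries and C. Miller, "Geometric categories and o-minimal structures," *Duke Mathematical Journal*, vol. 84, pp. 497–540, 1996.

[15] L. Ambrosio, N. Fusco, and D. Pallara, *Functions of Bounded Variation and Free Discontinuity Problems*, Oxford University Press, Oxford, 2000.
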